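\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\var}{\mathsf{var}}
\newcommand{\decDNNF}{\textsf{dec-DNNF}}
\newcommand{\kcps}{\mathsf{kcps}}
\newcommand{\sSAT}{\#\mathsf{SAT}}
\newcommand{\mSAT}{\mathsf{MaxSAT}}

\begin{document}
\title{Checking certified decision-DNNF by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Capelli showed that decision-DNNF circuits whose $0$-sinks are labeled with
violated clauses give Cook--Reckhow proof systems for \#SAT and MaxSAT. We give
a simpler, self-contained proof, for exactly the same certificates. After a
relabeling of the sinks, the correctness of the clause labels becomes a counting
question. Apart from checking syntax, both verifiers then need only the standard
recurrence for the probability that a decision-DNNF is satisfied.
\end{abstract}

\section{Introduction}

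A proof system in the sense of Cook and Reckhow~\cite{CR79} lets a solver justify
its answer by a certificate that can be verified in polynomial time. For counting
the models of a CNF formula $F$, a natural candidate is a decision-DNNF circuit
$D$ equivalent to $F$, because the models of such a circuit are easy to count.
The obstacle is verifying the equivalence. Capelli~\cite{Cap19} overcame it by
extending the branching program view of regular
resolution~\cite[Section 18.2]{Juk12}. Each $0$-sink of $D$ carries a clause of
$F$, and $D$ is called \emph{correct} if every assignment reaching a $0$-sink
falsifies its clause. His main result is that correctness is decidable in
polynomial time, and that correct circuits give proof systems $\kcps(\sSAT)$ and
$\kcps(\mSAT)$.

The original proof is short, but it rests on four algorithms. Three are quoted
from~\cite{Dar01,KLLM16}: model counting, clause entailment and Hamming weight
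maximization. The fourth tests correctness and is the technical core of that
paper. It is obtained by showing that every path is followed by some assignment,
translating correctness into a property of all paths to a sink, and deciding this
property by edge deletion and graph search.

Later work has adapted annotated circuits to practical compilers~\cite{CLM21} and
compared the resulting proof systems~\cite{BFHHK24,BHK25}. The stronger system
CPOG has formally verified checkers~\cite{BNAH25,FS26}, which establish
$F\Rightarrow D$ from a clausal proof supplied with the circuit. There too,
verifying this implication is a procedure separate from counting.

In this note we prove Capelli's result with one algorithm instead of four. For a
literal $\ell$, let $D_\ell$ be the circuit in which only the sinks whose clause
contains $\ell$ remain $0$-sinks. The definition of correctness then says exactly
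that $\ell\Rightarrow D_\ell$ for all $\ell$. So the verifier for $\sSAT$ tests
that, under the uniform distribution on $n$ variables,
\[
  \Pr[D_\ell\mid \ell]=1 \qquad\text{and}\qquad \Pr[D\mid\neg C]=0
\]
for every literal $\ell$ and every non-tautological clause $C$ of $F$, and it
returns $2^n\Pr[D]$. The verifier for $\mSAT$ runs the same tests on a formula
with selector variables and ends with a biased probability. The analysis of paths
disappears, as do the separate algorithms for entailment and optimization.

To our knowledge, the reduction of correctness to counting is new. The other
ingredients are known, and we prove them where they are used. The definitions,
the selector encoding and the argument that a correct circuit is implied by its
labels are from~\cite{Cap19}. The probability recurrence is standard;
see~\cite{BCW80,Dar01} and~\cite[Proposition 1]{BNAH25}. So is the use of
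conditioning to test implications~\cite{DM02}. Reading an optimum from a sum with
widely separated weights is folklore.

Section~\ref{sec:prelim} gives the definitions and the recurrence.
Section~\ref{sec:main} proves the result, namely Theorems~3 and~4
of~\cite{Cap19} and the validity of the proof systems of its Section~3.2.
Section~\ref{sec:future} discusses other circuit classes.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Assignments and CNF.}
An \emph{assignment} on a finite set $X$ of variables is a map
$\tau:X\to\{0,1\}$. The set $X$ is always listed in the input. We identify
formulas and circuits with the Boolean functions they compute, and write
$f\Rightarrow g$ if every assignment satisfying $f$ satisfies $g$. A
\emph{literal} is a variable or its negation, a \emph{clause} is a disjunction of
literals, and a \emph{CNF} is a conjunction of clauses. A clause is
\emph{tautological} if it contains a variable and its negation. For a CNF $F$ on
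$X$, the problem $\sSAT$ asks for the number $\#F$ of satisfying assignments, and
$\mSAT$ asks for the largest number $M(F)$ of clauses satisfied by one
assignment.

\paragraph{Cook--Reckhow proof systems.}
A \emph{proof system} for a language $L$ is a polynomial time function on strings
whose range is exactly $L$. For $\sSAT$ the language consists of the pairs
$(F,\#F)$, and for $\mSAT$ of the pairs $(F,M(F))$.

\paragraph{Decision-DNNF.}
Consider a directed acyclic graph $D$ with a single source, in which each node
$\alpha$ is one of the following:
\begin{itemize}
\item a \emph{sink}, labeled $0$ or $1$;
\item a \emph{decision node}, which tests a variable $x\in X$ and has two
  outgoing edges, labeled $0$ and $1$, to nodes $\alpha_0$ and $\alpha_1$;
\item an \emph{$\wedge$-node}, with two outgoing edges to nodes $\alpha_0$ and
  $\alpha_1$.
\end{itemize}
Let $D(\alpha)$ be the subgraph formed by $\alpha$ and its descendants, and let
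$\var(\alpha)$ be the set of variables tested in it. We call $D$ a \decDNNF{} if
$\var(\alpha_0)\cap\var(\alpha_1)=\emptyset$ at each $\wedge$-node, and
$x\notin\var(\alpha_0)\cup\var(\alpha_1)$ at each node testing $x$ (that is, no
path tests a variable twice). Both conditions can be checked in polynomial time
by computing the sets $\var(\alpha)$ from the sinks up.

An assignment $\tau$ \emph{reaches} a sink if there is a path from the source to
that sink which, whenever it meets a node testing a variable $x$, takes the edge
labeled $\tau(x)$. It \emph{satisfies} $D$ if it reaches no $0$-sink.

\paragraph{One tractable query.}
For $p\in[0,1]^X$, let $\Pr_p[f]$ be the probability that $f$ is satisfied when
each variable $x$ is independently set to $1$ with probability $p_x$.

\begin{lemma}[standard]
\label{lem:prob}
Given a \decDNNF{} $D$ and a rational vector $p\in[0,1]^X$, one can compute
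$\Pr_p[D]$ in polynomial time.
\end{lemma}
\begin{proof}
The numbers $P(\alpha)=\Pr_p[D(\alpha)]$ satisfy
\[
P(\alpha)=
\begin{cases}
  b & \text{at a sink labeled } b,\\
  P(\alpha_0)\,P(\alpha_1) & \text{at an $\wedge$-node},\\
  (1-p_x)\,P(\alpha_0)+p_x\,P(\alpha_1) & \text{at a node testing } x,
\end{cases}
\]
because events on disjoint sets of variables are independent. Compute them from
the sinks up. Each is a probability, so it has the form $k/q$ with $k$ an integer
between $0$ and $q$, where $q$ is the product of the denominators of the $p_x$.
All numbers therefore have polynomial length.\qed
\end{proof}

We write $\Pr$ for the uniform distribution. Let $T$ be a satisfiable conjunction
of literals. Conditioning on $T$ amounts to setting $p_x\in\{0,1\}$ as $T$
prescribes and $p_x=1/2$ elsewhere, so Lemma~\ref{lem:prob} computes
$\Pr[D\mid T]$. This number is the fraction of the models of $T$ that satisfy
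$D$. It equals $1$ exactly when $T\Rightarrow D$, and $0$ exactly when
$D\Rightarrow\neg T$.

\section{Proof systems based on counting}
\label{sec:main}

\subsection{Certified \decDNNF}

\begin{definition}[\cite{Cap19}]
A \emph{certified} \decDNNF{} on $X$ is a \decDNNF{} $D$ on $X$ together with a
clause $C_\alpha$ on $X$ for each $0$-sink $\alpha$. The conjunction of these
clauses is denoted by $F(D)$. We call $D$ \emph{correct} if, for each $0$-sink
$\alpha$, every assignment reaching $\alpha$ falsifies $C_\alpha$.
\end{definition}

For a literal $\ell$, let $D_\ell$ be obtained from $D$ by turning every $0$-sink
$\alpha$ with $\ell\notin C_\alpha$ into a $1$-sink. Only sink labels change, so
$D_\ell$ is again a \decDNNF{}.

\begin{theorem}
\label{thm:correct}
A certified \decDNNF{} $D$ is correct if and only if $\Pr[D_\ell\mid\ell]=1$ for
every literal $\ell$. In particular, correctness is decidable in polynomial time.
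Moreover, if $D$ is correct then $F(D)\Rightarrow D$.
\end{theorem}
\begin{proof}
An assignment falsifies $D_\ell$ exactly when it reaches a $0$-sink of $D$ whose
clause contains $\ell$. Hence $D$ is incorrect exactly when, for some literal
$\ell$, some assignment satisfies $\ell$ and falsifies $D_\ell$. This is the
stated criterion, and Lemma~\ref{lem:prob} decides it.

Finally, an assignment falsifying $D$ reaches a $0$-sink $\alpha$. If $D$ is
correct, it falsifies $C_\alpha$ and hence $F(D)$.\qed
\end{proof}

\subsection{Proof systems}

Say that $D$ \emph{certifies} a CNF $F$ if $D$ is a correct certified \decDNNF{},
all its clauses $C_\alpha$ belong to $F$, and $D$ is equivalent to $F$. Put
\[
  \tilde F=\bigwedge_{C\in F}(C\vee\neg s_C),
\]
where the \emph{selectors} $s_C$ are distinct new variables. As in~\cite{Cap19},
a certificate for $F$ in $\kcps(\sSAT)$ is a circuit certifying $F$, and a
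certificate for $F$ in $\kcps(\mSAT)$ is a circuit certifying $\tilde F$.

\begin{theorem}[Capelli~\cite{Cap19}]
\label{thm:main}
The following hold.
\begin{enumerate}
\item Every CNF is certified by some circuit.
\item Given $F$ and $D$, one can decide in polynomial time whether $D$
  certifies~$F$.
\item Given $F$ and a circuit $D$ certifying $F$ (respectively $\tilde F$), one
  can compute $\#F$ (respectively $M(F)$) in polynomial time.
\end{enumerate}
Consequently, $\kcps(\sSAT)$ and $\kcps(\mSAT)$ are Cook--Reckhow proof systems
for $\sSAT$ and $\mSAT$.
\end{theorem}
\begin{proof}
Let $F$ have $m$ clauses on a set $X$ of $n$ variables.

\smallskip\noindent
1. Take a complete decision tree on $X$. Make the leaf of $\tau$ a $1$-sink if
$\tau$ satisfies $F$, and otherwise a $0$-sink labeled with a clause of $F$ that
$\tau$ falsifies.

\smallskip\noindent
2. Check the syntax of $D$, that its clauses belong to $F$, and, by
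Theorem~\ref{thm:correct}, that it is correct. If so, then
$F\Rightarrow F(D)\Rightarrow D$. The converse $D\Rightarrow F$ holds exactly
when $\Pr[D\mid\neg C]=0$ for every non-tautological clause $C$ of $F$, which
Lemma~\ref{lem:prob} decides.

\smallskip\noindent
3. If $D$ certifies $F$, then $\#F=2^n\Pr[D]$. Suppose that $D$ certifies
$\tilde F$. Let $p$ be uniform on $X$ and set each selector to $0$ with
probability $\varepsilon=2^{-n-1}$. If $\tau\in\{0,1\}^X$ falsifies $u(\tau)$
clauses of $F$, an extension of $\tau$ satisfies $\tilde F$ exactly when the
selectors of those clauses are all $0$. Thus
$\Pr_p[D]=2^{-n}\sum_\tau\varepsilon^{u(\tau)}$. The least value of $u(\tau)$ is
$u=m-M(F)$, so
\[
  \varepsilon^{u+1}<2^{-n}\varepsilon^{u}\le{\Pr}_p[D]\le\varepsilon^{u}.
\]
Computing $\Pr_p[D]$ by Lemma~\ref{lem:prob} and comparing it with
$1,\varepsilon,\dots,\varepsilon^m$ gives $u$, and hence $M(F)$.

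\smallskip
To obtain the proof systems, map a formula $F$ with a valid certificate to
$(F,\#F)$, respectively $(F,M(F))$, and map every other string to one fixed pair
of the language. By items 2 and 3 this takes polynomial time, and by item 1 the
range is the whole language.\qed
\end{proof}

\paragraph{Other queries and derived clauses.}
The two extensions in~\cite{Cap19} follow as well. Items 1 and 2 do not mention
the query, so they give a proof system for every query on Boolean functions that
can be answered in polynomial time from a \decDNNF{}. Also, the condition
$C_\alpha\in F$ serves only to ensure $F\Rightarrow F(D)$. One may therefore
allow any clause $C_\alpha$ that comes with a refutation of
$F\wedge\neg C_\alpha$ in a fixed proof system for unsatisfiability.

\paragraph{Cost of the tests.}
The tests in item 2 need no arithmetic on large numbers. It suffices to record
whether each $P(\alpha)$ is $0$, $1$ or strictly between them, since the
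recurrence determines this from the same information at $\alpha_0$ and
$\alpha_1$. Correctness is then decided by $2|X|$ linear time passes over the
circuit. The test in~\cite{Cap19} runs one graph search for each pair of a
$0$-sink and a literal of its clause.

\section{Future work}
\label{sec:future}

The criterion in Theorem~\ref{thm:correct} uses only that a circuit is falsified
exactly when a $0$-sink is reached. The syntactic restrictions on \decDNNF{}
enter through Lemma~\ref{lem:prob} alone. The criterion thus remains true if
nodes branch on arbitrary Boolean functions, even when some paths are followed by
no assignment. It would be useful to identify succinct classes of such circuits
for which conditioned counting stays tractable after sinks are relabeled. General
deterministic DNNF, which Capelli proposed studying, are not covered by our
argument: they have $\vee$-nodes, and replacing a constant $0$ by $1$ can destroy
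determinism.

\end{document}
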